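# BELOW FOUR MOMENTS, SPARSELY OBSERVED ROWS CAN BE WORTHLESS FOR COVARIANCE-RANK TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank constraints reveal latent causal structure, and a recent test recovers power for them from incomplete rows. Its theory assumes finite fourth moments. We show that without this assumption there may be no power to recover, by any test. We study the hypothesis of rank at most $r$ for two disjoint blocks of $r+1\ge3$ variables, with values missing completely at random. Call a row *thin* if it reveals fewer than half of each block, or nothing of one block. For every positive-definite covariance matrix whose cross-block has rank $r$ and null vectors without zero entries, we construct a law with all moments of order below four at which thin rows are asymptotically worthless. If all incomplete rows are thin and a positive fraction of rows is complete, the classical canonical-correlation test with test-wise deletion attains the two-sided power envelope against explicit local alternatives. Both thresholds are sharp. At regular nulls, a strict gain is guaranteed if fourth moments are finite and incomplete rows cover all cross pairs. It is also guaranteed if they cover each variable of one block together with each half of the other. Finally, we determine the exponent of the number of thin rows needed to overturn our examples.

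## 1 INTRODUCTION AND RELATED WORK

In linear causal models, a rank-deficient cross-covariance block signals a bottleneck between two sets of variables, possibly a latent one (Sullivant et al., 2010). The classical test of such a constraint uses canonical correlation analysis (CCA; Anderson, 1984). With missing values it is usually combined with test-wise deletion, which keeps only the rows that are complete for the query.

Anonymous (2027) proposed MART, a rank test based on pairwise covariances, and proved its validity under finite fourth moments when the rank equals the tested value. Their Theorem 6 gives a strict power gain over deletion in a Gaussian setting. Their Section 4.1.4 reports that the gain persists in simulations with Student-$t_3$ noise. This suggests that fourth moments are a convenience of the proof, which a robust version of the test could remove.

There is a natural argument for that view. The rank is a function of the pairwise covariances, and incomplete rows estimate each of them consistently as soon as variances are finite. It seems that these rows must add something to the complete ones.

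We show that they need not. Our contributions, for disjoint blocks of size $r+1$, are as follows.

- For $r\ge2$, we construct null laws with all moments below four whose rank residual has conditional mean zero given any thin set of variables (Thm. 1). The covariance matrix can be prescribed, provided that its null vectors have no zero entries.
- At these laws we bound the two-sided local power of every test. If every incomplete row is thin and complete rows have a fixed positive probability, deletion with CCA attains the bound, however small that probability is (Thm. 2).
- We prove matching positive results at regular nulls. A strict gain is guaranteed by four moments, or by rows just too large to be thin, provided that the incomplete rows cover the required sets (Thm. 3, Cor. 1). In our example with moments below $\nu\in(8/3,4]$, it takes $n^{\nu/(2\nu-4)+o(1)}$ thin rows to compete with $n$ complete rows (Thms. 2 and 4).

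Xu et al. (2022) showed that one particular use of incomplete rows, available-case regression, can be worse than deletion. Our bound concerns all tests. Its starting point is the observation of Simons (1977) that the mean of a sum of three nonintegrable variables is not determined by their marginals. Appendix F discusses the related work further.

## 2 Preliminaries

### 2.1 Problem Setting

Let $X=(X_A,X_B)$ have mean $\mu$ and covariance $\Sigma$, where $A$ and $B$ are disjoint and $|A|=|B|=a=r+1$. We test

$$\mathcal H_0:\operatorname{rank}(\Sigma_{A,B})\le r\qquad\text{against}\qquad \mathcal H_1:\operatorname{rank}(\Sigma_{A,B})=r+1 .$$

The data are $N$ i.i.d. rows. Each row reveals the coordinates in a random subset of $A\cup B$, called its pattern.

**Assumption 1** (Missing completely at random)**.** *The pattern is independent of $X$.*

Assumption 1 holds throughout. Let $R_S$ indicate that all variables in $S$ are observed, and put $q_S=\mathbb E R_S$. Write $J=R_{A\cup B}$ and $q_{\rm all}=\mathbb EJ$.

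When $\Sigma_{A,B}$ has rank $r$, let $u,v$ be its unit left and right null vectors. Define the *rank residual* and its variance by

$$\psi(X)=u^{\mathsf T}(X_A-\mu_A)\cdot v^{\mathsf T}(X_B-\mu_B),\qquad \sigma^2=\mathbb E\psi^2 . \tag{1}$$

**Assumption 2** (Regular null)**.** *$\Sigma\succ0$, $\operatorname{rank}(\Sigma_{A,B})=r$, $\mathbb E\|X\|^{8/3}<\infty$, and $0<\sigma^2<\infty$.*

**Definition 1** (Thin set)**.** A set $S\subseteq A\cup B$ is *thin* if $S\subseteq A$, or $S\subseteq B$, or both $|S\cap A|<a/2$ and $|S\cap B|<a/2$.

Every set of at most $\lfloor r/2\rfloor+1$ variables is thin. In particular, all pairs are thin when $r\ge2$.

**Notation.** Fix a level $\alpha\in(0,1)$ and let $c_\alpha$ be the $(1-\alpha)$ quantile of $\chi_1^2$. Put $\pi(\lambda)=\mathbb P\{\chi_1^2(\lambda)>c_\alpha\}$, which is strictly increasing in the noncentrality $\lambda$. A *local alternative* to $P$ is a sequence of laws with densities $1+g_N/\sqrt N$ with respect to $P$, where $g_N\to g$ in $L^2(P)$. For a signed measure, $\|\cdot\|$ denotes total variation norm.

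### 2.2 Why Deletion Does Not Need Fourth Moments

Suppose there are $n$ complete rows, with sample covariance $\widehat\Sigma$. Let $\widehat u,\widehat v$ be the trailing singular vectors of $\widehat\Sigma_{A,B}$, and let $\widehat\psi$ be the plug-in version of Eq. (1). The CCA statistic is $T_{\rm CCA}=-(n-O(1))\log(1-\widehat c^{\,2})$, where $\widehat c$ is the least sample canonical correlation.

**Proposition 1** (Complete-case expansion)**.** *Under Assumption 2, with suitable signs for $\widehat u,\widehat v$, as $n\to\infty$,*

$$\sqrt n\,\widehat u^{\mathsf T}\widehat\Sigma_{A,B}\widehat v=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)+o_{\mathbb P}(1),\qquad \frac1n\sum_{i=1}^n(\widehat\psi-\psi)^2(X_i)=o_{\mathbb P}(1),$$

$$T_{\rm CCA}=\frac{\{n^{-1/2}\sum_i\psi(X_i)\}^2}{\operatorname{Var}(u^{\mathsf T}X_A)\operatorname{Var}(v^{\mathsf T}X_B)}+o_{\mathbb P}(1).$$

The studentized deletion test is therefore valid at every regular null. For fixed $q_{\rm all}>0$, Le Cam's third lemma gives its local power as

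$$\pi\big(q_{\rm all}(\mathbb E\psi g)^2/\sigma^2\big). \tag{2}$$

CCA is asymptotically equivalent to it when $\sigma^2$ equals the product of the two variances above.

A complete row allows the large products in Eq. (1) to cancel before they are averaged. Pairwise estimation averages them over different rows and loses that cancellation. The question is whether another use of the incomplete rows can avoid the loss.

## 3 Limits of Using Incomplete Rows

### 3.1 A Null Law Orthogonal to All Thin Patterns

For a null law $P$, consider the tilts

$$dP_\theta=(1+\theta\psi_\theta)\,dP,\qquad \psi_\theta=\psi\,\mathbf 1\{|\theta\psi|\le1/2\}. \tag{3}$$

**Theorem 1** (Orthogonal null law)**.** *Let $r\ge2$ and $\nu\in(8/3,4]$. Let $\Sigma\succ0$ have a cross-block of rank $r$ whose null vectors $u,v$ have no zero entries. There is a centered law $P$ with covariance $\Sigma$ that satisfies Assumption 2 and has the following properties.*

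*(a) $\mathbb E\|X\|^{\nu'}<\infty$ for all $0<\nu'<\nu$, and $\mathbb E|\psi|^\beta<\infty$ for all $0<\beta<\nu/(\nu-2)$.*

*(b) $\sigma^2=\operatorname{Var}(u^{\mathsf T}X_A)\operatorname{Var}(v^{\mathsf T}X_B)$.*

*(c) $\mathbb E[\psi\mid X_S]=0$ for every thin set $S$.*

*(d) Each $P_\theta$ is a centered probability law. As $\theta\to0$, the least singular value of its cross-covariance block is $|\theta|(\sigma^2+o(1))$.*

Property (c) may look contradictory, because $\psi$ is itself a sum of functions of pairs. It seems to give

$$\sigma^2=\sum_{i\in A,\,j\in B}u_iv_j\,\mathbb E\big[X_iX_j\,\mathbb E(\psi\mid X_i,X_j)\big]=0 .$$

This calculation is valid when $\mathbb E|\psi|\|X\|^2<\infty$. By Hölder's inequality, the two moment conditions in (a) therefore cannot both hold at their endpoints. Theorem 1 shows that all smaller exponents are possible.

### 3.2 A Power Bound for Every Test

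In this subsection the pattern law may depend on $N$. Let $\widetilde q$ be the probability that a pattern is not thin, and put $n=N\widetilde q$.

**Theorem 2** (Thin rows add no local power)**.** *Let $P$ be the law of Theorem 1. Suppose that $n\to\infty$, and that either $N=O(n)$ or $N=O(n^\gamma)$ for some $\gamma<\nu/(2\nu-4)$. Fix $\tau>0$ and put $\theta=\tau/(\sigma\sqrt n)$.*

*(a) Every sequence of tests $\phi_N$ with $\limsup\mathbb E_P\phi_N\le\alpha$ satisfies*

$$\limsup_{N\to\infty}\tfrac12\big(\mathbb E_{P_\theta}\phi_N+\mathbb E_{P_{-\theta}}\phi_N\big)\le\pi(\tau^2). \tag{4}$$

*(b) If every incomplete row is thin, then CCA with test-wise deletion has limiting level $\alpha$ at $P$. Its limiting power is $\pi(\tau^2)$ at both $P_\theta$ and $P_{-\theta}$.*

The tests in (a) may know $P$ and the pattern law, and need only be valid at $P$. For example, take $\nu=4$, and let one row in a million be complete while the others reveal random cross pairs. All pairwise covariances are then estimated consistently from the incomplete rows. Yet discarding these rows is asymptotically optimal against the alternatives (3).

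Theorem 2 also applies when entries are observed independently with probability $p<1/2$. Hoeffding's inequality gives $\widetilde q\le2\exp\{-2(r+1)(1/2-p)^2\}$. So $N$ rows are worth at most an exponentially small fraction, in $r$, of $N$ complete rows.

### 3.3 When Incomplete Rows Must Give a Power Gain

**Theorem 3** (Strict gain at every regular null)**.** *Let $r\ge1$, and consider either of the following settings.*

*(i) $\mathcal S$ consists of all cross pairs, and the null laws have finite fourth moments.*

*(ii) $B$ is partitioned into nonempty sets $B_1,B_2$, and $\mathcal S=\{\{i\}\cup B_h:i\in A,\ h=1,2\}$.*

*Fix a pattern law with $q_S>q_{\rm all}>0$ for all $S\in\mathcal S$. There is a test, not depending on $P$, whose limiting level is $\alpha$ at every regular null $P$ of the setting. Its limiting power strictly exceeds the deletion power (2) against every local alternative with $\mathbb E\psi g\ne0$.*

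Setting (ii) needs no moments beyond Assumption 2. The gain can also be arbitrarily large when complete rows are rare, as Eq. (11) in Appendix E shows. For tetrads ($r=1$) the sets in (ii) are pairs, so the restriction $r\ge2$ is needed for pairs to be worthless.

**Corollary 1** (Exact pattern threshold)**.** *Let $r\ge2$. Fix a pattern law with $q_{\rm all}>0$ that is invariant under permutations within each block. A test with the properties in Theorem 3 at every regular null exists if and only if some incomplete pattern that is not thin has positive probability.*

Suppose, for instance, that incomplete rows reveal $k<2a$ variables chosen uniformly at random. With finite fourth moments, $k=2$ guarantees a gain. Under Assumption 2 alone, a gain is guaranteed exactly when

$$k\ge\lfloor r/2\rfloor+2 .$$

The threshold is unchanged if all moments of order below four are assumed.

### 3.4 How Many Thin Rows Are Needed

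**Theorem 4** (Sharpness of the exponent)**.** *Let $P$, $n\to\infty$ and $\theta$ be defined as in Theorem 2. Suppose instead that $N\ge n^\gamma$ for some $\gamma>\nu/(2\nu-4)$, and that the observation probabilities of all cross pairs stay bounded away from zero. Then a test that thresholds the least singular value of the pairwise cross-covariance estimate has Type-I error tending to zero at $P$. Its power at $P_{\pm\theta}$ tends to one.*

For $\nu=3$, adding $n^{1.49}$ thin rows to $n$ complete rows changes nothing in the limit. Adding $n^{1.51}$ rows that reveal random cross pairs separates the hypotheses perfectly.

## 4 An Explicit Example

We illustrate the mechanism for $r=2$. Write $\ell(x)=\sum_ix_i$ and $\psi(x,y)=\ell(x)\ell(y)$. We seek a signed measure $m$ that has the sign of $\psi$ and whose thin marginals vanish. The positive measure $|m|/|\psi|$ then has property (c) of Theorem 1.

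For $x\in\mathbb R^3$, let $\langle x\rangle$ be the average of $\delta_x-\delta_{-x}$ over permutations of the coordinates. Put $b_j=2^j-1$ and

$$\omega_j=2^{-j}\big\langle(b_j,0,0)\big\rangle,\qquad \gamma_j=2^{-j-1}\big\langle(b_{j+1},-b_j,-b_j)\big\rangle .$$

Both measures have the sign of $\ell$, since $b_{j+1}-2b_j=1$. Also, $\gamma_j$ has the same one-dimensional marginals as $\omega_{j+1}-\omega_j$, and $\omega_0=0$. Define

$$m=\sum_{j\ge0}(\gamma_j\otimes\omega_j+\omega_{j+1}\otimes\gamma_j).$$

On each cross pair, the first $k$ terms telescope to the marginal of $\omega_k\otimes\omega_k$, whose norm tends to zero. The marginals on $A$ and on $B$ vanish because every factor has total mass zero.

Term $j$ has norm of order $4^{-j}$, and on its support both $|\psi|$ and $\|(x,y)\|$ are of order $2^j$. Thus $|m|/|\psi|$ puts mass of order $8^{-j}$ at distance $2^j$, which is the tail order of Student's $t_3$. Its integral of $\psi^2$ is of order $\sum_j2^{-j}<\infty$.

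Appendices B and C extend this mechanism from pairs to all thin sets, and from three moments to four.

## 5 CONCLUSION

For square queries with disjoint blocks and $r\ge2$, four moments are the threshold at which rows covering the cross pairs are guaranteed to improve a rank test. Below it, there are null laws at which thin rows are worthless to every test. For permutation-invariant designs, the guarantee returns exactly when some incomplete rows contain half of one block and a variable of the other.

These results are local and asymptotic. We do not claim that the constructed laws arise from linear models with independent errors. They also do not contradict the simulations of Anonymous (2027), whose low missing rates produce mostly rows that are not thin. Overlapping blocks and asymmetric designs remain to be characterized.

## A Complete-Case Expansion

We use two standard facts.

The first is the Marcinkiewicz–Zygmund law. For i.i.d. variables with $\mathbb E|Y|^p<\infty$ and $0<p<2$, we have $\sum_{i\le n}(Y_i-c)=o(n^{1/p})$ almost surely. Here $c=\mathbb EY$ if $p\ge1$, and $c=0$ otherwise.

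The second concerns an $a\times a$ matrix $M$ of rank $a-1$ with unit null vectors $u,v$. For small $E$, the trailing singular vectors of $M+E$ can be signed so that $\widehat u-u$ and $\widehat v-v$ are $O(\|E\|)$. Consequently,

$$\widehat u^{\mathsf T}(M+E)\widehat v=(\widehat u-u)^{\mathsf T}M(\widehat v-v)+\widehat u^{\mathsf T}E\widehat v=u^{\mathsf T}Ev+O(\|E\|^2), \tag{5}$$

locally uniformly in $M$.

*Proof of Proposition 1.* Products of two coordinates have finite moments of order $4/3$. Hence $E=\widehat\Sigma_{A,B}-\Sigma_{A,B}=o_{\mathbb P}(n^{-1/4})$. Moreover, $u^{\mathsf T}Ev=n^{-1}\sum_i\psi(X_i)+O_{\mathbb P}(n^{-1})$. Eq. (5) gives the first claim.

Uniformly in $x$, we have $|\widehat\psi(x)-\psi(x)|\le o_{\mathbb P}(n^{-1/4})(1+\|x\|^2)$. The case $p=2/3$ of the law above gives $n^{-1}\sum_i\|X_i\|^4=o(n^{1/2})$. These two bounds prove the second claim.

For the third, apply Eq. (5) to $M=\widehat\Sigma_{A,A}^{-1/2}\Sigma_{A,B}\widehat\Sigma_{B,B}^{-1/2}$. Its null vectors are proportional to $\widehat\Sigma_{A,A}^{1/2}u$ and $\widehat\Sigma_{B,B}^{1/2}v$, so

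$$\widehat c=\frac{|u^{\mathsf T}Ev|}{(u^{\mathsf T}\widehat\Sigma_{A,A}u)^{1/2}(v^{\mathsf T}\widehat\Sigma_{B,B}v)^{1/2}}+o_{\mathbb P}(n^{-1/2}).$$

Consistency of $\widehat\Sigma$ and expansion of the logarithm finish the proof. □

## B Moving Mass Without Changing Small Marginals

Put $t=\lfloor r/2\rfloor\ge1$. Then $a\ge2t+1$, and an integer is less than $a/2$ exactly when it is at most $t$. For finite signed measures on $\mathbb R^a$, write $\lambda\simeq\lambda'$ if their marginals agree on every set of at most $t$ coordinates. Let $\ell(x)=\sum_ix_i$ and $\mathbb B_T=[-T,T]^a$.

**Difference identity.** Let $K_1,\dots,K_{t+1}$ be laws of random vectors supported on disjoint sets of coordinates. Any set of at most $t$ coordinates misses one of these sets. Therefore $\lambda*(\delta_0-K_1)*\cdots*(\delta_0-K_{t+1})\simeq0$. Writing $K_W$ for the convolution of the $K_i$ with $i\in W$, we get

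$$\lambda\simeq\sum_{\emptyset\ne W\subseteq[t+1]}(-1)^{|W|+1}\lambda*K_W. \tag{6}$$

**Reconstruction from marginals.** Let $\lambda^U$ be the image of $\lambda$ after setting the coordinates outside $U$ to zero. Inclusion–exclusion gives

$$\lambda=\sum_{S\subseteq[a]}\sum_{U\subseteq S}(-1)^{|S\setminus U|}\lambda^U .$$

The inner sum has zero marginal on any set that omits an element of $S$. Keeping only the terms with $|S|\le t$ thus gives a measure $\lambda'$ with

$$\lambda'\simeq\lambda,\qquad\|\lambda'\|\le3^a\max_{|U|\le t}\|\lambda^U\|. \tag{7}$$

If $\lambda$ is supported in $\mathbb B_T$, so is $\lambda'$.

**Lemma 1** (Transport to two hyperplanes)**.** *There is a constant $C=C(a)\ge2$ with the following property. Let $T>0$, $\rho\ge1$, $x\in\mathbb B_T$ and $0<|\eta|\le T$. There are positive measures $\gamma^+,\gamma^-$ and a signed measure $\omega$, all supported in $\mathbb B_{C\rho T}$, such that*

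$$\delta_x\simeq\gamma^+-\gamma^-+\omega,\qquad\|\gamma^+\|+\|\gamma^-\|\le C,\qquad\|\omega\|\le C/\rho .$$

*The measures $\gamma^\pm$ are supported on $\{\ell=\pm\eta\}$, and $\omega$ is supported on $\{\ell\ge\rho T\}$. All three depend measurably on $(x,\eta)$.*

*Proof.* A *piece* is a sign $\pm$ times the law of

$$y+\sum_{\{i,j\}\in F}U_{ij}(e_i-e_j).$$

Here $y\in\mathbb R^a$, $F$ is a multigraph on $[a]$, and each edge has its own independent variable, uniform on $[-\rho T,\rho T]$. On the support of a piece, $\ell$ equals the *level* $\ell(y)$. The *target* of the piece is $\eta$ if its sign is positive and $-\eta$ otherwise.

Start with the piece $+\delta_x$, whose graph has no edges. We process pieces by the two rules below. All levels will lie in $\{\ell(x),\eta,-\eta\}$. Hence the difference $h$ between target and level always satisfies $|h|\le(a+1)T$.

**Rule 1: every component of $F$ has at most $t$ vertices.** List the vertices component by component. For $i=1,\dots,t$, pair the vertices in positions $i$ and $i+t$. These pairs are disjoint, and each joins two different components. Let $k$ be the vertex in position $2t+1$.

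Apply Eq. (6), taking $K_1,\dots,K_t$ to be uniform shifts along these new edges and $K_{t+1}=\delta_{he_k}$. The term $W=\{t+1\}$ is the original piece moved to its target, with its sign unchanged. Declare it finished. Every other term is a piece whose graph has strictly fewer components. Process these in turn.

**Rule 2: some component has at least $t+1$ vertices.** Choose a vertex $k$ in it. Translate the piece by $he_k$ and declare the result finished. Record the original piece minus its translate as an *error*.

This error has small marginals. If $|S|\le t$, the component contains a vertex $k'\notin S$. On $S$, translation by $he_k$ coincides with translation by $h(e_k-e_{k'})$. The latter adds $\pm h$ to the uniform variables along a simple path from $k$ to $k'$, which is empty if $k'=k$. Shifting one such variable changes its law by at most $|h|/(\rho T)$ in norm. The marginal of the error on $S$ therefore has norm at most $a(a+1)/\rho$.

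**Termination and bounds.** Rule 1 reduces the number of components, and Rule 2 applies at the latest when the graph is connected. The recursion thus has depth at most $a$ and branching at most $2^{t+1}$. The number of pieces is bounded in terms of $a$, and all are supported in $\mathbb B_{C'\rho T}$ for some $C'=C'(a)$.

The finished pieces sum to a measure $\gamma^+-\gamma^-$ of the required form. Applying Eq. (7) to the sum of the errors gives an equivalent measure $\omega_0$ on $\mathbb B_{C'\rho T}$, with norm $O_a(1/\rho)$. Finally, apply Eq. (6) to $\omega_0$, with $K_i=\delta_{be_i}$ and $b=(aC'+1)\rho T$. Each resulting term is supported on $\{\ell\ge\rho T\}$. Let $\omega$ be their sum.

The sequence of rules does not depend on $(x,\eta)$, and all centers $y$ are affine in $(x,\eta)$. This proves measurability. □

## C Construction of the Null Law

*Proof of Theorem 1.* Multiply each coordinate by its entry of $u$ or $v$. This invertible rescaling makes $\psi(x,y)=\ell(x)\ell(y)$. We work in the new coordinates and continue to write $\Sigma$ for the prescribed covariance.

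For measures on $\mathbb R^a\times\mathbb R^a$, let $\simeq$ mean equality of marginals on all sets with at most $t$ coordinates in each block. Replacing one factor of a product measure by an equivalent factor preserves this relation.

**Step 1: scales.** With $C$ from Lemma 1, define for $j\ge0$

$$\rho_j=2^j,\qquad T_0=1,\qquad T_{j+1}=C\rho_jT_j,\qquad D_j=\frac{C^{4j}}{T_j^2},\qquad s_j=\frac{T_j^{\nu-2}}{(2C^4)^{j+1}} .$$

Since $\nu\le4$, we have $s_j\le T_j^2/C$ and $D_js_j\le2^{-j}$. Since $\log T_j$ grows quadratically in $j$,

$$T_{j+1}=T_j^{1+o(1)},\qquad D_j=T_j^{-2+o(1)},\qquad s_j=T_j^{\nu-2+o(1)}, \tag{8}$$

and $\sum_jT_j^{-\epsilon}<\infty$ for every $\epsilon>0$. Let $\mathbb K_j=\{x\in\mathbb B_{T_j}:\ell(x)\ge T_j/C\}$.

**Step 2: one stage.** Suppose $\lambda_j$ is a signed measure on $\mathbb K_j\times\mathbb K_j$ with $\|\lambda_j\|\le D_j$. We claim that

$$\lambda_j\simeq m_j^+-m_j^-+\lambda_{j+1}, \tag{9}$$

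where $\lambda_{j+1}$ satisfies the same conditions with index $j+1$. The measures $m_j^\pm$ are positive, are supported on $\{\psi=\pm s_j\}\cap\mathbb B_{T_{j+1}}^2$, and have combined mass at most $2C^2D_j$.

Write $d\lambda_j=\varsigma\,d|\lambda_j|$, with $\varsigma(x,y)\in\{\pm1\}$. At each $(x,y)$, apply Lemma 1 to $x$ with $T=T_j$, $\rho=\rho_j$ and $\eta=\varsigma s_j/\ell(y)$. This is allowed because $|\eta|\le Cs_j/T_j\le T_j$. We obtain

$$\varsigma\,\delta_x\otimes\delta_y\simeq\varsigma(\gamma^+-\gamma^-)\otimes\delta_y+\varsigma\,\omega\otimes\delta_y .$$

By the choice of $\eta$, the first term has its positive mass on $\{\psi=s_j\}$ and its negative mass on $\{\psi=-s_j\}$.

Integrate with respect to $|\lambda_j|$. The first terms contribute mass at most $CD_j$ to $m_j^\pm$. The second terms give a signed measure on $\mathbb K_{j+1}\times\mathbb K_j$ of norm at most $(C/\rho_j)D_j$.

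Treat this measure in the same way, now applying the lemma to $y$. Use the same $T_j$ and $\rho_j$, and $\eta=\varsigma s_j/\ell(x)$, where $\varsigma$ is the sign of this measure. Again $|\eta|\le T_j$. This contributes mass at most $C^2D_j$ to $m_j^\pm$. It leaves a measure $\lambda_{j+1}$ on $\mathbb K_{j+1}^2$ of norm at most $(C/\rho_j)^2D_j=D_{j+1}$, which proves Eq. (9).

**Step 3: passage to the limit.** Start from $\lambda_0=-\delta_{(e_1,e_1)}$, noting that $\psi(e_1,e_1)=1$. Define the positive measure

$$\kappa=\delta_{(e_1,e_1)}+\sum_{j\ge0}\frac{m_j^++m_j^-}{s_j}.$$

Then $\psi\kappa=-\lambda_0+\sum_j(m_j^+-m_j^-)$, and the series converges in total variation. By Eq. (9), its partial sums are equivalent to $-\lambda_j$, whose norm tends to zero. Hence $\psi\kappa\simeq0$.

We have $1\le\int\psi^2d\kappa\le1+2C^2\sum_jD_js_j<\infty$. By Eq. (8), stage $j$ contributes at most

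$$T_j^{\nu'-\nu+o(1)}\ \text{ to }\int\|(x,y)\|^{\nu'}d\kappa,\qquad T_j^{\beta(\nu-2)-\nu+o(1)}\ \text{ to }\int|\psi|^\beta d\kappa .$$

So $\kappa$ is finite and has the moments listed in (a).

**Step 4: symmetrization.** Average $\kappa$ over the finite group generated by $x\mapsto-x$, $y\mapsto-y$, and permutations within blocks. Each group element multiplies $\psi$ by a constant sign and preserves the relation $\simeq0$. The conclusions of Step 3 therefore continue to hold.

Now $\psi\kappa$ is odd in each block, so its marginals on $A$ and on $B$ also vanish. Thus all its thin marginals vanish. In addition, $\kappa$ has zero first moments and zero cross-block second moments.

**Step 5: matching the covariance.** Let $\kappa_L$ be $cL^{-4}$ times the image of $\kappa$ under dilation by $L$. Choose $c>0$, independently of $L$, so that

$$\int\psi^2d\kappa_L=(\mathbf 1^{\mathsf T}\Sigma_{A,A}\mathbf 1)(\mathbf 1^{\mathsf T}\Sigma_{B,B}\mathbf 1).$$

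The mass $\epsilon_L$ of $\kappa_L$ is $O(L^{-4})$. Its second-moment matrix $M_L$ is $O(L^{-2})$ and has zero cross-block. Fix $L$ so large that $\epsilon_L<1$ and $\Sigma'=(\Sigma-M_L)/(1-\epsilon_L)\succ0$.

Let $G\sim\mathcal N(0,\Sigma')$. The variables $Y_1=\ell(G_A)$ and $Y_2=\ell(G_B)$ are uncorrelated, hence independent. Gaussian regression gives $G=G_0+Y_1w_1+Y_2w_2$, with fixed vectors $w_1,w_2$ and with $G_0$ independent of $(Y_1,Y_2)$. The two block sums of $G_0$, $w_1$ and $w_2$ are $(0,0)$, $(1,0)$ and $(0,1)$, respectively.

For an independent fair coin $\zeta\in\{0,1\}$, let $Q$ be the law of

$$G_0+\sqrt2\,\{\zeta Y_1w_1+(1-\zeta)Y_2w_2\}.$$

It is centered, has covariance $\Sigma'$ and all moments, and is supported on $\{\psi=0\}$. Put

$$P=\kappa_L+(1-\epsilon_L)Q .$$

This is a centered probability law with covariance $\Sigma$, and $\psi P=\psi\kappa_L$. Properties (a)–(c) follow. Assumption 2 holds because $\nu>8/3$.

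**Step 6: the alternatives.** The measure $\psi_\theta P=\psi_\theta\kappa_L$ is odd in each block and invariant under permutations within blocks. So $P_\theta$ is a probability law with the same means and within-block covariances as $P$. Its cross-block is

$$\Sigma_{A,B}+\theta\,\mathbb E[\psi_\theta^2]\,\mathbf 1\mathbf 1^{\mathsf T}/a^2 .$$

Undo the initial rescaling. The perturbation $E$ of the cross-block then satisfies $\|E\|=O(|\theta|)$ and $u^{\mathsf T}Ev=\theta\,\mathbb E\psi_\theta^2=\theta(\sigma^2+o(1))$. Eq. (5) proves (d). □

## D Local Power Bounds

*Proof of Theorem 2.* **Step 1: thin rows can be replaced by null rows.** Choose $\beta\ge2$ such that $\mathbb E|\psi|^\beta<\infty$ and $N=O(n^{\beta/2})$. This is possible by Theorem 1(a), (b) and the assumption on $N$. For a thin set $S$, Theorem 1(c) gives

$$\|(P_\theta)_S-P_S\|=|\theta|\,\mathbb E\big|\mathbb E[\psi-\psi_\theta\mid X_S]\big|\le2^{\beta-1}|\theta|^\beta\,\mathbb E\big[|\psi|^\beta\mathbf 1\{|\theta\psi|>\tfrac12\}\big]=o(1/N).$$

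The same bound holds for $-\theta$. Drawing all thin rows from $P$, under both alternatives, therefore changes the law of the data by $o(1)$ in total variation. Make this replacement, and also reveal every other row completely. It suffices to prove Eq. (4) in this experiment.

**Step 2: the likelihood ratio.** The number $\widehat n$ of rows that are not thin satisfies $\widehat n/n\to1$ in probability. The likelihood ratios are $L_\pm=\prod_i(1\pm\theta\psi_\theta(X_i))$, with the product over these rows. Because $\sigma^2<\infty$, under $P$ we have

$$\max_i|\theta\psi(X_i)|\xrightarrow{\mathbb P}0,\qquad\theta^2\sum_i\psi(X_i)^2\xrightarrow{\mathbb P}\tau^2,\qquad\theta\sum_i\psi(X_i)\xrightarrow{d}\tau Z,$$

where $Z$ is standard normal. Hence $L_\pm$ converge jointly in law to $\exp(\pm\tau Z-\tau^2/2)$.

Their average $\overline L_N$ converges in law to $\overline L=e^{-\tau^2/2}\cosh(\tau Z)$. These variables are nonnegative with mean one, so $\overline L_N$ is uniformly integrable. For every $b>0$,

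$$\limsup\mathbb E_P[\phi_N\overline L_N]\le b\alpha+\mathbb E(\overline L-b)_+ .$$

Take $b=e^{-\tau^2/2}\cosh(\tau\sqrt{c_\alpha})$. The right side becomes $\mathbb E[\overline L\,\mathbf 1\{Z^2>c_\alpha\}]=\pi(\tau^2)$, which proves (a).

**Step 3: deletion attains the bound.** In (b), the rows of Step 2 are exactly the complete rows. Proposition 1 and Theorem 1(b) give

$$T_{\rm CCA}=\Big\{\frac{1}{\sigma\sqrt n}\sum_i\psi(X_i)\Big\}^2+o_{\mathbb P}(1).$$

Its null limit is $\chi_1^2$. By Step 2 and Le Cam's third lemma (van der Vaart, 1998, Chapter 6), its limit under either alternative is $\chi_1^2(\tau^2)$. □

*Proof of Theorem 4.* Choose $\nu'\in(2,\nu)$ with $\gamma(1-2/\nu')>1/2$. The densities in Eq. (3) are at most $3/2$, so the moments of order $\nu'$ are bounded uniformly in $\theta$.

For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$. Apply this with $p=\nu'/2$, conditionally on the patterns. Estimating the means adds $O_{\mathbb P}(N^{-1})$. The pairwise cross-covariance estimate thus has error $O_{\mathbb P}(N^{-(1-2/\nu')})$ under $P$ and under $P_{\pm\theta}$.

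This error is $O_{\mathbb P}(n^{-1/2-2\epsilon})$ for some $\epsilon>0$. The least population singular value is zero under $P$, and is of order $n^{-1/2}$ under $P_{\pm\theta}$ by Theorem 1(d). By Weyl's inequality, the threshold $n^{-1/2-\epsilon}$ separates the two cases with probability tending to one. □

## E Proof of the Strict Power Gain

*Proof of Theorem 3.* Write $q=q_{\rm all}$ and $Y=X-\mu$.

**Step 1: square-integrable functions correlated with $\psi$.** In setting (i), let $f_{\{i,j\}}=u_iv_jY_iY_j$. Then $F:=\sum_{S\in\mathcal S}f_S$ equals $\psi$.

In setting (ii), fix any $K>0$ and put

$$\varphi(z)=K\tanh(z/K),\qquad V_h=\sum_{j\in B_h}v_jY_j,\qquad f_{\{i\}\cup B_h}=u_iY_i\,\varphi(V_h).$$

Then $F=(u^{\mathsf T}Y_A)\{\varphi(V_1)-\varphi(-V_2)\}$. Since $\varphi$ is strictly increasing and 1-Lipschitz, $F$ has the same sign as $\psi$, and $|F|\le|\psi|$.

In both settings $f_S\in L^2(P)$ and $\mathbb E\psi F>0$. Hence $\mathbb E\psi f_S\ne0$ for some $S\in\mathcal S$.

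**Step 2: variance reduction.** Define

$$\xi=\frac Jq\psi,\qquad Z_S=\Big(\frac{R_S}{q_S}-\frac Jq\Big)(f_S-\mathbb Ef_S),\qquad\Gamma=\mathbb EZZ^{\mathsf T},\qquad b=\mathbb E\xi Z .$$

Assumption 1 gives $b_S=(q_S^{-1}-q^{-1})\mathbb E\psi f_S$, so $b\ne0$. For $c=(\Gamma+I)^{-1}b$ we have $c^{\mathsf T}\Gamma c\le c^{\mathsf T}b$. Therefore

$$\Omega:=\operatorname{Var}(\xi-c^{\mathsf T}Z)\le\sigma^2/q-b^{\mathsf T}(\Gamma+I)^{-1}b<\sigma^2/q. \tag{10}$$

Also $\mathbb E[\xi-c^{\mathsf T}Z\mid X]=\psi$, so $\Omega\ge\sigma^2>0$.

**Step 3: a feasible test.** Estimate $\mu,u,v$ from the complete rows among the first $\lfloor\sqrt N\rfloor$ rows, and form plug-in functions $\widehat f_S$. Use only the remaining rows for everything else. Align the signs of $\widehat u,\widehat v$ with those of the pilot estimates. Reversing $u$ or $v$ reverses $\psi$ and every $f_S$ together, which leaves the final statistic unchanged. We may thus assume that both sets of estimates converge to $u,v$.

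By dominated convergence, $f_S$ is continuous in $(\mu,u,v)$ as an element of $L^2(P)$. Hence $\|\widehat f_S-f_S\|_2\to0$ in probability.

Let $\Delta_S$ be the average of $\widehat f_S$ over the rows observing $S$, minus its average over the complete rows. Condition on the pilot and the patterns. The contribution of $\widehat f_S-f_S$ to $\Delta_S$ then has mean zero and variance $O_{\mathbb P}(N^{-1})\|\widehat f_S-f_S\|_2^2$. It follows that $\sqrt N\Delta=N^{-1/2}\sum_iZ_i+o_{\mathbb P}(1)$.

The plug-in versions of $\xi$ and $Z$ converge in empirical mean square, by Proposition 1 and Markov's inequality. Their sample second moments thus give consistent estimates $\widehat c$ and $\widehat\Omega$ of $c$ and $\Omega$. We obtain

$$W_N:=\sqrt{N/\widehat\Omega}\,\big(\widehat u^{\mathsf T}\widehat\Sigma_{A,B}\widehat v-\widehat c^{\mathsf T}\Delta\big)=\frac1{\sqrt{N\Omega}}\sum_i(\xi_i-c^{\mathsf T}Z_i)+o_{\mathbb P}(1).$$

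Reject when $W_N^2>c_\alpha$. The limiting level is $\alpha$.

A local alternative has log likelihood ratio $N^{-1/2}\sum_ig(X_i)-\mathbb Eg^2/2+o_{\mathbb P}(1)$ on the full data. Since $\mathbb E[(\xi-c^{\mathsf T}Z)g]=\mathbb E\psi g$, Le Cam's third lemma gives limiting power $\pi((\mathbb E\psi g)^2/\Omega)$. By Eq. (10), this strictly exceeds (2). □

**Size of the gain.** Step 3 also applies with the fixed coefficients $c_S=-1$. For that choice, the triangle inequality gives

$$\sqrt{q\,\Omega}\le\|\psi-F\|_2+\sum_{S\in\mathcal S}\sqrt{q/q_S}\,\|f_S\|_2. \tag{11}$$

The first term is zero in setting (i). In setting (ii) it tends to zero as $K\to\infty$, because $F\to\psi$ and $|F|\le|\psi|$. So the variance ratio $q\Omega/\sigma^2$ can be made arbitrarily small once all the ratios $q/q_S$ are small enough.

*Proof of Corollary 1.* Suppose that an incomplete pattern that is not thin has positive probability. After exchanging the blocks if necessary, it contains a variable of $A$ and at least $\lceil a/2\rceil$ variables of $B$. Split $B$ into two parts of size at most $\lceil a/2\rceil$. By invariance, each set $\{i\}\cup B_h$ lies in an incomplete pattern of positive probability. Theorem 3(ii) applies.

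Otherwise, all incomplete patterns are thin. The laws $P_{\pm\theta}$ of Theorem 2 are then local alternatives with $g=\pm\tau\psi/(\sigma\sqrt{q_{\rm all}})$, for which (2) equals $\pi(\tau^2)$. A strict gain against both would contradict Eq. (4). □

## F Related Work

**Efficiency with incomplete data.** Robins et al. (1994) characterize efficient estimation by projection onto augmentation terms. Bickel et al. (1991) treat known marginals, and Berrett (2024) gives the efficiency bound for bounded integrands under general nonmonotone patterns. Xu et al. (2025) construct tractable approximations to the efficient estimator. In this theory, it is known that incomplete rows give no gain when the full-data influence function has conditional mean zero on their patterns. To our knowledge, it was not known that this can occur for a nondegenerate function of covariances that those rows themselves identify. The control-variate construction in Theorem 3 is of the type studied by Cannings and Fan (2022).

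**Heavy tails.** The rate $N^{-(1-2/\nu)}$ is the familiar rate for estimating a mean with $\nu/2$ moments; see Devroye et al. (2016) for lower bounds. Those bounds concern fully observed samples. In our example, complete rows retain the parametric rate and the classical null distribution, and only the thin rows are slow.

**Sums of nonintegrable variables.** Simons (1977) showed that the marginals determine the mean of a sum of two variables whenever that mean is defined, and that this fails for three. Puccetti et al. (2019) study the resulting nonuniqueness, including for Cauchy marginals. The telescoping in Section 4 is in this tradition, and the bounded transform in Theorem 3(ii) adapts the truncation argument for two variables. Lemma 1 handles overlapping marginals up to the half-block threshold, with the sign and tail control that testing requires. It uses two standard devices: the anchored decomposition behind Eq. (7) (Kuo et al., 2010), and the hiding of a shift under wide uniform noise, familiar from cryptography.
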